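# Counting the Local Minima of Cross-Validation in Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The penalty in ridge regression is usually chosen by minimising a cross-validation loss. This loss need not be quasiconvex, and it has remained open how many local minima it can have. In this paper, we answer the question in two settings. First, for unrestricted data with $n$ samples and $d\ge3$ features, the largest possible number of local minima of $K$-fold cross-validation is $\Theta(K\min(n,d))$. For leave-one-out cross-validation, it grows linearly in $n$ even with three features. Second, when no single sample is large relative to the design, the leave-one-out loss has $O(\sqrt\kappa)$ local minima, where $\kappa$ is the condition number of the Gram matrix. This holds for all $n$, $d$ and responses. As the relative size of the samples tends to zero, we determine the exact maximum through the zeros of Jacobi polynomials. Quasiconvexity can first fail beyond $\kappa=3/2$, a second local minimum can first appear beyond $\kappa=2$, and for large $\kappa$ the maximum is about $1.916\sqrt\kappa$.

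## 1 Introduction

Cross-validation turns the choice of a hyperparameter into an optimisation problem. For ridge regression, there are strong statistical guarantees for the global minimiser of this problem, see e.g. Patil et al. (2021). In practice, the loss is minimised by a local method or on a grid, and whether this finds the global minimiser depends on the shape of the curve.

Stephenson et al. (2021) showed that the leave-one-out loss of ridge regression can have suboptimal local minima, also on real data. They proved that it is quasiconvex for large samples if the leverages are small, the noise is not too high, and the spectrum of the design is sufficiently close to flat. They left open how many local minima are possible and how poor these can be, and they asked for a sharper description of when quasiconvexity holds. The possibility of several minima has since motivated alternatives to cross-validation (Tew et al., 2023). To the best of our knowledge, however, neither the worst-case number of minima nor a sharp spectral condition has been determined.

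In this paper, we

- Determine the worst-case number of local minima up to an absolute constant, for every number of folds. All of the constructed minima can be suboptimal by an unbounded factor.
- Bound the number of local minima of the leave-one-out loss by $O(\sqrt\kappa)$ when no sample dominates the design, with no assumption on the responses.
- Find the exact condition number at which each further critical point becomes possible, in the limit of small leverages. The first of these thresholds is the sharp condition for quasiconvexity.

Local minima of cross-validation have also been studied in density estimation (Hall and Marron, 1991). Related are constructions of complicated lasso paths (Mairal and Yu, 2012) and of risk curves with many descents (Chen et al., 2021), which, like ours, add features at separated scales. Balcan et al. (2022) use the rational form of the ridge validation loss to bound the sample complexity of tuning. Our upper bound for unrestricted data is a routine degree count of the same kind, and the new part is the matching construction.

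In addition, our analysis uses several existing ideas. Heckel and Yilmaz (2021) and Yilmaz and Heckel (2022) explain multiple descents by a superposition of bias-variance curves. We reach such a superposition through a quantitative form of the classical link between cross-validation and penalised training error (Mallows, 1973; Stone, 1977). We count its critical points with Blaschke products, as Polyanskiy and Wu (2020) do for mixtures, and with quadrature arguments from the theory of moments (Karlin and Studden, 1966).

## 2 Preliminaries

Let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top$, let $y\in\mathbb R^n$, and write $\bar d=\min(n,d)$. For $2\le K\le n$, partition the samples into folds $I_1,\dots,I_K$. For $\lambda>0$, the cross-validation loss is

$$
\mathcal L(\lambda)=\sum_{k=1}^K\sum_{i\in I_k}\big(y_i-x_i^\top\beta^{(k)}(\lambda)\big)^2,\qquad
\beta^{(k)}(\lambda)=\arg\min_\beta\sum_{i\notin I_k}(y_i-x_i^\top\beta)^2+\lambda\|\beta\|^2 .
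$$

For $K=n$, we obtain the leave-one-out loss, which has the standard form

$$
\mathcal L(\lambda)=\ell(Q(\lambda),y),\qquad \ell(Q,y)=\sum_i\Big(\frac{(Qy)_i}{Q_{ii}}\Big)^2,\qquad Q(\lambda)=I-X(X^\top X+\lambda I)^{-1}X^\top. \tag{1}
$$

The loss is a rational function of $\lambda$. By a *local minimum* we mean a strict local minimum in $(0,\infty)$, and by a *critical point* a zero of $\mathcal L'$ in $(0,\infty)$. The loss is *quasiconvex* if its sublevel sets are intervals.

For $X\ne0$, let $s_j$ be the positive eigenvalues of $X^\top X$, and define

$$
\kappa=\frac{\max_j s_j}{\min_j s_j},\qquad \varepsilon=\frac{\max_i\|x_i\|^2}{\min_j s_j}.
$$

If $h$ is the largest leverage, i.e. the largest diagonal entry of the projection onto the column space of $X$, then $h\le\varepsilon\le\kappa h$. Throughout, $c$ and $C$ denote positive absolute constants, which may change between occurrences.

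## 3 Theory

We first consider arbitrary data. We then turn to the leave-one-out loss for small $\varepsilon$, where the spectrum controls the count.

### 3.1 Local minima for unrestricted data

Each fold contributes up to $\bar d$ poles to the loss. However, the training sets overlap heavily, and for $K=n$ their spectra all interlace the same eigenvalues. The following lemma shows that a constant fraction of the poles can nevertheless be turned into local minima.

**Lemma 1.** *For integers $1\le q<m$, there is a data set with $m+5q-2$ samples and $4q-1$ features whose leave-one-out loss has at least $q\lceil m/2\rceil$ local minima. For $q=1$, its condition number can be taken arbitrarily close to $1$.*

The construction makes $m$ leave-one-out residuals constant in $\lambda$ and then perturbs them, so that they generate $m$ independent rational functions. Additional features replace the responses of these samples as $\lambda$ decreases, which lets us reuse the same samples at $q$ scales. See Appendix A.1 for the proof.

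**Proposition 1.** *Let $d\ge3$ and $2\le K\le n$, and fix folds with at least $\lfloor n/K\rfloor$ samples each. The largest number $M$ of local minima of $\mathcal L$, over all $X$ and $y$, satisfies*

$$
\frac{K\bar d}{200}\le M\le\frac{3K\bar d}{2}.
$$

*The lower bound is met on a non-empty open set of data.*

**Corollary 1.** *With one more feature and two more samples, the lower bound is met by noiseless data $y=X\beta^*$, for which $\inf_\lambda\mathcal L(\lambda)=0$ while $\mathcal L>1$ at all of the counted minima.*

Both statements are proved in Appendix A.2. We note two special cases for the leave-one-out loss:

- **High dimension ($d\ge n$).** The worst-case number of local minima is $\Theta(n^2)$.
- **Three features ($q=1$).** For $n\ge5$, there can be $\lfloor n/2\rfloor-1$ local minima with $\kappa$ arbitrarily close to $1$. Hence, a nearly flat spectrum does not by itself give a bound independent of $n$.

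### 3.2 Local minima when no sample dominates

From here on, $K=n$. Rescaling $X$ only rescales $\lambda$, so we assume $\min_js_j=1$. Let the columns of $U$ be the left singular vectors of $X$ belonging to the $s_j$, and set

$$
z=U^\top y,\qquad r=y-Uz,\qquad \nu_j=\sum_i r_i^2U_{ij}^2,\qquad t_s(\lambda)=\frac{\lambda}{s+\lambda}.
$$

We compare the loss with a sum of monotone or U-shaped curves, one for each eigenvalue:

$$
\Phi(\lambda)=\sum_j\Big(z_j^2\,t_{s_j}(\lambda)^2-2\nu_j\,t_{s_j}(\lambda)\Big). \tag{2}
$$

The size of these curves is measured by

$$
E=B+V,\qquad B=\sum_j z_j^2/s_j^2,\qquad V=\sum_j\nu_j/s_j .
$$

If $E=0$, then $z=0$ and every sample with $r_i\neq0$ has $x_i=0$, so the loss is constant.

**Lemma 2.** *Let $2\varepsilon\le\delta\le1\le R$. If $\lambda\in\mathbb C\cup\{\infty\}$ satisfies $|s+\lambda|\ge\delta$ and $|s\,t_s(\lambda)|\le R$ for all $s\in[1,\kappa]$, then $|\Phi(\lambda)|\le2R^2E$ and*

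$$
|\mathcal L(\lambda)-\mathcal L(0)-\Phi(\lambda)|\le C\sqrt\varepsilon\,\delta^{-1}R^2E .
$$

The proof is in Appendix A.3. Since the error is relative to $E$, no condition on the noise level is needed in what follows.

#### 3.2.1 Bounds in terms of the condition number

**Proposition 2.** *There is an absolute constant $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$, the leave-one-out loss is either constant or has at most $C\sqrt\kappa$ critical points.*

For a small condition number, a single change of variable removes the inflection points of all curves in (2).

**Proposition 3.** *There is an absolute constant $c_0>0$ such that, if $\kappa<3/2$ and $\varepsilon\le c_0(3/2-\kappa)^2$, the leave-one-out loss is a convex function of*

$$
\tau=\frac{\lambda}{\bar\kappa+\lambda},\qquad \bar\kappa=\frac{\kappa+3/2}{2}.
$$

*In particular, it is quasiconvex in $\lambda$ for every $y$.*

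See Appendices A.4 and A.5 for the proofs. Proposition 3 allows $d$ to be proportional to $n$. Suppose that $X$ has independent standard Gaussian entries and $d\le cn$. With probability at least $1-(n+2)e^{-cn/2}$, its singular values lie between $(1-2\sqrt c)\sqrt n$ and $(1+2\sqrt c)\sqrt n$, and its rows have norm at most $2\sqrt{cn}$ (Davidson and Szarek, 2001). For a small enough $c$, the loss is then quasiconvex for all responses simultaneously.

#### 3.2.2 Exact thresholds

Write an integer $N\ge2$ as $N=2k+e$ with $e\in\{0,1\}$. Let $P_N$ be the monic orthogonal polynomial of degree $k$ for the weight $a(1-a)^e$ on $[0,1]$, which is a shifted Jacobi polynomial. Let $a_N^*\in(0,1)$ be its smallest zero, and define

$$
\kappa_N=1/a_N^*,\qquad \kappa_1=1 .
$$

**Proposition 4.** *Let $N\ge2$ and $\kappa>1$.*

*(i) If $\kappa<\kappa_N$, there is an $\varepsilon_1=\varepsilon_1(\kappa,N)>0$ with the following property. For all $n$, $d$ and all data with condition number at most $\kappa$ and $\varepsilon\le\varepsilon_1$, the leave-one-out loss is either constant or has fewer than $N$ critical points.*

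*(ii) If $\kappa>\kappa_N$, there are data sets with condition number $\kappa$, at most $\lfloor N/2\rfloor+2$ features and arbitrarily small $\varepsilon$, for which $\mathcal L'$ is negative near $0$ and changes sign at least $N$ times.*

**Corollary 2.** *Let $\kappa_{2k-1}<\kappa<\kappa_{2k+1}$, and let $\varepsilon_1>0$ be sufficiently small. Among data sets with condition number at most $\kappa$ and $\varepsilon\le\varepsilon_1$, the largest number of local minima of the leave-one-out loss is exactly $k$. As $\kappa\to\infty$,*

$$
k\sim\tfrac12\,j_{1,1}\sqrt\kappa ,
$$

*where $j_{1,1}=3.8317\ldots$ is the first positive zero of the Bessel function $J_1$.*

The proofs are in Appendix A.6. In particular, the order $\sqrt\kappa$ in Proposition 2 is optimal. The first thresholds are:

- **Loss of quasiconvexity ($N=2$).** Here $a_2^*=2/3$ and $\kappa_2=3/2$. Beyond this value the loss can fall, rise and fall again, so the constant $3/2$ in Proposition 3 is sharp.
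- **A second local minimum ($N=3$).** Here $a_3^*=1/2$ and $\kappa_3=2$.
- **A third and a fourth local minimum ($N=5,7$).** Here $\kappa_5=(5+\sqrt5)/2\approx3.62$ and $\kappa_7=(7+\sqrt{21})/2\approx5.79$.

## 4 Discussion

The number of local minima of the ridge cross-validation loss has two different regimes. For unrestricted data, it can be as large as the number of folds times the rank, up to a constant. When no sample dominates, the leave-one-out count is instead governed by the condition number. We mention three questions that our results leave open.

**The depth of the minima.** The minima that we construct persist under small perturbations of the data, but they can be very shallow. It remains to count the minima that are separated by barriers of a prescribed relative height.

**Intermediate leverages.** Proposition 2 applies whenever $h\le\varepsilon_0/\kappa$, while Lemma 1 uses samples of leverage one. We do not know whether a small constant bound on $h$ gives a count depending on $\kappa$ alone. Moreover, $\varepsilon_1$ in Proposition 4 comes from a compactness argument, and we have quantified its dependence on $\kappa$ only for the first threshold.

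**Other estimators.** Our proofs use that the ridge estimator is rational in the penalty. Penalised logistic regression, for example, would need different arguments.

# Supplementary material

## A Theoretical derivations

A *valley* of a function $f$ is a triple $a<b<a'$ with $f(b)<\min(f(a),f(a'))$. When counting valleys, we require the intervals $(a,a')$ to be disjoint. Each valley of $\mathcal L$ contains a local minimum, which is strict because $\mathcal L$ is rational and non-constant.

Valleys are preserved by adding a constant and by strictly monotone changes of variable. They involve finitely many strict inequalities, so the valleys of a pointwise limit are also valleys of the approximating functions, once these are close enough.

### A.1 Proof of Lemma 1

We construct $q\lceil m/2\rceil$ valleys. Each parameter is fixed before the next one is chosen.

**Step 1: directions.** For orthonormal $v_1,\dots,v_q\in\mathbb R^m$, put

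$$
D_{ji}=1-\sum_{l\le j}v_{li}^2,\qquad p_{ji}=v_{ji}^2/D_{j-1,i}.
$$

We choose the vectors so that all $v_{ji}\ne0$, all $D_{qi}>0$, and $p_{j1},\dots,p_{jm}$ are distinct for each $j$. Then $p_{ji}\in(0,1)$.

Such a choice exists. Since $q<m$, the orthonormal frames form a connected analytic manifold. Each requirement says that a polynomial is non-zero, and each of these polynomials is non-zero at some frame of coordinate vectors. For $v_{ji}^2D_{j-1,i'}-v_{ji'}^2D_{j-1,i}$, take $v_j=e_i$ and leave out $e_{i'}$. Hence, almost every frame meets all requirements.

**Step 2: valleys at one scale.** For each $j$, we find $\rho_j\in\mathbb R^m$ and $\gamma_j\in\mathbb R$ such that

$$
F_j(\theta)=\sum_{i=1}^m\Big(\frac{\rho_{ji}-\theta v_{ji}}{D_{j-1,i}-\theta v_{ji}^2}\Big)^2+\gamma_j\theta
$$

has $\lceil m/2\rceil$ valleys in $(0,1)$.

The functions $1$, $\theta$ and $(1-\theta p_{ji})^{-1}$, $i\le m$, span all functions $P(\theta)/\prod_i(1-\theta p_{ji})$ with $\deg P\le m+1$. They can therefore interpolate the values $1,-1,1,\dots$ at $m+2$ points of $(0,1)$. Thus, some

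$$
G(\theta)=\alpha_0\theta+\sum_{i=1}^m\frac{\alpha_i}{1-\theta p_{ji}}
$$

has $\lceil m/2\rceil$ valleys. Set $\gamma_j=\delta\alpha_0$ and $\rho_{ji}=D_{j-1,i}(1+\delta\alpha_iv_{ji}^2/2)/v_{ji}$. The $i$th fraction in $F_j$ then equals

$$
\frac1{v_{ji}}\Big(1+\frac{\delta\alpha_iv_{ji}^2}{2(1-\theta p_{ji})}\Big),
$$

so $F_j=\text{const}+\delta G+O(\delta^2)$. A small $\delta>0$ gives the valleys.

**Step 3: one auxiliary sample per scale.** For $\eta\in(0,1)$, the vectors $\tilde v_j=(\sqrt{1-\eta^2}\,v_j,\ \eta e_j)\in\mathbb R^{m+q}$ are orthonormal. Let $y^{(j)}\in\mathbb R^{m+q}$ have $\rho_j$ as its first $m$ entries. Choose its other entries so that $\tilde v_l^\top y^{(j)}$ is $1$ for $l=j$ and $0$ otherwise. Define

$$
Q_j(\theta)=I-\sum_{l<j}\tilde v_l\tilde v_l^\top-\theta\,\tilde v_j\tilde v_j^\top .
$$

This matrix has a positive diagonal, and $Q_j(\theta)y^{(j)}=y^{(j)}-\theta\tilde v_j$.

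Consider the terms of $\ell(Q_j(\theta),y^{(j)})$ as $\eta\to0$. The first $m$ terms converge to the sum in $F_j$. The terms with index $m+l$, $l\ne j$, do not depend on $\theta$. With $b_\eta=1-\sqrt{1-\eta^2}\,v_j^\top\rho_j$, the remaining term is

$$
\Big(\frac{b_\eta/\eta-\theta\eta}{1-\theta\eta^2}\Big)^2=\frac{b_\eta^2}{\eta^2}+2b_0(b_0-1)\theta+O(\eta^2).
$$

Put $\gamma_j'=\gamma_j-2b_0(b_0-1)$. We fix $\eta$ so small that, for every $j$, the function $\ell(Q_j(\theta),y^{(j)})+\gamma_j'\theta$ has $\lceil m/2\rceil$ valleys.

**Step 4: a common response vector.** For each $j=2,\dots,q$, add a pair of samples, and let $f_j$ be the indicator vector of that pair. Pad all earlier vectors with zeros. For $\xi>0$, define

$$
w_j=f_j+\xi\big(y^{(j-1)}-y^{(j)}\big),\qquad y=y^{(1)}+\xi^{-1}\sum_{j=2}^qf_j .
$$

Let $Z_j$ be the matrix with columns $\tilde v_1,w_2,\tilde v_2,\dots,w_j,\tilde v_j$, which are linearly independent. With $\mu=1/\theta-1$, put

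$$
Q_j^\xi(\theta)=I-Z_j\big(Z_j^\top Z_j+\operatorname{diag}(0,\dots,0,\mu)\big)^{-1}Z_j^\top .
$$

This matrix annihilates $w_2,\dots,w_j$, and it is the identity on the coordinates of the pairs with index $l>j$. Moreover,

$$
y-\xi^{-1}\sum_{l=2}^jw_l=y^{(j)}+\xi^{-1}\sum_{l>j}f_l .
$$

It follows that $\ell(Q_j^\xi(\theta),y)=\ell(Q_j^\xi(\theta),y^{(j)})+2(q-j)\xi^{-2}$.

At $\xi=0$, the columns of $Z_j$ are orthogonal and $Q_j^0(\theta)$ is block diagonal. Its first block is $Q_j(\theta)$, and its other diagonal entries are $1/2$ or $1$. By continuity, $\ell(Q_j^\xi(\theta),y^{(j)})\to\ell(Q_j(\theta),y^{(j)})$ as $\xi\to0$. We fix $\xi$ so small that every function $\ell(Q_j^\xi(\theta),y)+\gamma_j'\theta$ has $\lceil m/2\rceil$ valleys, with positive denominators at the points defining them.

**Step 5: separating the scales.** Obtain $X$ from $Z_q$ by multiplying its $k$th column by $T^{-k}$. Let $\varsigma_j=T^{-2(2j-1)}$. At $\lambda=\varsigma_j\mu$, we have

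$$
Q(\lambda)=I-Z_q\Big(Z_q^\top Z_q+\operatorname{diag}\big(\mu T^{2(k-2j+1)}\big)_k\Big)^{-1}Z_q^\top .
$$

As $T\to\infty$, the penalties tend to $0$ on the columns before $\tilde v_j$, and to $\infty$ on the columns after it. Hence, $Q(\varsigma_j\mu)\to Q_j^\xi(\theta)$.

**Step 6: the linear terms.** For each $j$, add two samples supported on two new features, on which all other samples vanish. Give them the Gram matrix and responses

$$
\varsigma_j\begin{pmatrix}1&\tau\\ \tau&1\end{pmatrix},\qquad (y',y'')=\tau^{-1/2}\big(1,-\gamma_j'/4\big),\qquad 0<\tau<1 .
$$

The design is block diagonal, so the losses of the blocks add. With $\theta_j=\varsigma_j/(\varsigma_j+\lambda)$, the new block contributes

$$
(y'-\tau\theta_jy'')^2+(y''-\tau\theta_jy')^2=\text{const}+\gamma_j'\theta_j+O(\tau).
$$

At $\lambda=\varsigma_j\mu$, we have $\theta_j=\theta$, while each $\theta_l$ with $l\ne j$ tends to $0$ or $1$ as $T\to\infty$. Taking first $\tau$ small and then $T$ large, we obtain $\lceil m/2\rceil$ valleys in each of $q$ disjoint ranges of $\lambda$.

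We have used $m+q+2(q-1)+2q$ samples and $(2q-1)+2q$ features. For $q=1$, the eigenvalues are $\varsigma_1$ and $\varsigma_1(1\pm\tau)$, so $\kappa=(1+\tau)/(1-\tau)$. This proves Lemma 1.

### A.2 Proof of Proposition 1 and Corollary 1

**Upper bound.** The Gram matrix of each training set has at most $\bar d$ positive eigenvalues $s$, and $\beta^{(k)}(\lambda)$ is a linear combination of the corresponding functions $(s+\lambda)^{-1}$. Thus, $\mathcal L'$ has at most $K\bar d$ poles, each of order at most three, and it is $O(\lambda^{-2})$ at infinity. Unless it vanishes identically, it has at most $3K\bar d-2$ zeros. Since $M$ local minima require $2M-1$ critical points, $M\le3K\bar d/2$.

**Lower bound for $K=n\ge5$.** Apply Lemma 1 with

$$
q=\min\big(\lfloor(d+1)/4\rfloor,\ \max(1,\lfloor n/10\rfloor)\big),\qquad m=n+2-5q,
$$

and set the unused features to zero. Here $q\ge\bar d/20$ and $m\ge2n/5>q$, which gives at least $n\bar d/100$ valleys.

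**Lower bound for general $K$.** We use a block diagonal design, in which the samples of each block lie in different folds. Unused samples and features are zero. The $K$-fold loss is then the sum of the leave-one-out losses of the blocks. Each of these has finite limits at $0$ and $\infty$. Therefore, if the features of the blocks are multiplied by sufficiently separated constants, the numbers of valleys add.

- If $K\ge5$ and $d\le K$, one block with $K$ samples and $d$ features gives at least $K\bar d/100$ valleys.
- If $K\ge5$ and $d>K$, use $\lfloor\bar d/K\rfloor\ge\bar d/(2K)$ blocks with $K$ samples and $K$ features. Each gives at least $K^2/100$ valleys.
- If $K\le4$, use blocks with one feature, $X=(1,1)^\top$ and $y=(2,1)^\top$. With $\theta=1/(1+\lambda)$, their loss is $(2-\theta)^2+(1-2\theta)^2$, which has a minimum at $\theta=4/5$. There is room for $\min(d,\lfloor n/K\rfloor)\ge\bar d/8$ such blocks.

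In all cases, we obtain at least $K\bar d/200$ valleys. They persist on an open set, since $\mathcal L(\lambda)$ is continuous in the data for $\lambda>0$. This proves Proposition 1.

**Noiseless data.** Given such a data set, add two samples in different folds and one feature:

$$
\tilde X=\begin{pmatrix}X&\delta y\\0&\delta\\0&\delta\end{pmatrix},\qquad \tilde y=\begin{pmatrix}y\\1\\1\end{pmatrix}=\tilde X\beta^*,\qquad \beta^*=\begin{pmatrix}0\\1/\delta\end{pmatrix}.
$$

As $\delta\to0$, the new loss converges to $\mathcal L+2$, uniformly on compact subsets of $(0,\infty)$. For small $\delta>0$, the valleys persist and the loss exceeds $1$ on them.

Every training set contains one of the new samples. Hence, each of its interpolants has last coordinate $1/\delta$, and $\beta^*$ is the interpolant of minimum norm. It follows that $\beta^{(k)}(\lambda)\to\beta^*$, and that the loss tends to $0$, as $\lambda\to0$. This proves Corollary 1.

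### A.3 Proof of Lemma 2

Define

$$
g_i=\sum_jU_{ij}t_{s_j}(\lambda)z_j,\qquad h_i(\lambda)=\sum_j\frac{s_jU_{ij}^2}{s_j+\lambda},\qquad W_i(\lambda)=\big(1-h_i(\lambda)\big)^{-2},\qquad p_i=\sum_j\frac{U_{ij}^2}{s_j}.
$$

By (1), $\mathcal L(\lambda)=\sum_iW_i(\lambda)(r_i+g_i)^2$. Since $U^\top r=0$, we have $\sum_ir_ig_i=0$, and so

$$
\mathcal L(\lambda)-\mathcal L(0)=\sum_ir_i^2\big(W_i(\lambda)-W_i(0)\big)+2\sum_ir_i\big(W_i(\lambda)-1\big)g_i+\sum_iW_i(\lambda)g_i^2. \tag{3}
$$

Note that $\sum_js_jU_{ij}^2=\|x_i\|^2\le\varepsilon$ and $\sum_ir_i^2p_i=V$. The assumptions give

$$
|h_i(\lambda)|,\ h_i(0)\le\varepsilon/\delta\le1/2,\qquad |h_i(\lambda)-h_i(0)|\le Rp_i,\qquad \|g\|^2\le R^2B .
$$

Moreover, $p_i\le\varepsilon$, and $h_i(0)^2\le\varepsilon p_i$ by the Cauchy–Schwarz inequality. We treat the three sums in (3) in turn.

On the disc $|u|\le\varepsilon/\delta$, the derivative of $(1-u)^{-2}$ is $2+O(\varepsilon/\delta)$. Also, $h_i(\lambda)-h_i(0)=-\sum_jU_{ij}^2t_{s_j}(\lambda)$. The first sum is therefore

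$$
-2\sum_j\nu_jt_{s_j}(\lambda)+O(\varepsilon\delta^{-1}RV).
$$

For the second sum, $|W_i(\lambda)-1|\le C(h_i(0)+Rp_i)\le CR\sqrt{\varepsilon p_i}$. Its modulus is thus at most $CR^2\sqrt{\varepsilon VB}$.

The third sum is $\sum_jz_j^2t_{s_j}(\lambda)^2+O(\varepsilon\delta^{-1}R^2B)$, since $U^\top U=I$.

Adding the three estimates gives the error bound. Finally, $|\Phi(\lambda)|\le R^2B+2RV\le2R^2E$. This proves Lemma 2.

### A.4 Proof of Proposition 2

We may assume $E>0$.

**A lower bound near zero.** From (2), $\Phi'(0)=-2V$ and $\Phi''(0)\ge2B$. On $|\lambda|\le1/2$, Lemma 2 applies with $\delta=1/2$ and $R=1$. By Cauchy's estimates, a sufficiently small $\varepsilon_0$ ensures that

$$
|\mathcal L'(0)|+|\mathcal L''(0)|\ge E. \tag{4}
$$

**An upper bound on a half-plane.** The map

$$
\lambda(\sigma)=\frac{\sigma^2-1}{1-\sigma^2/(2\kappa)}
$$

sends $(1,\sqrt{2\kappa})$ increasingly onto $(0,\infty)$. Let $\operatorname{Re}\sigma\ge1/4$ and $s\in[1,\kappa]$. Then

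$$
s+\lambda(\sigma)=\frac{A_s}{1-\sigma^2/(2\kappa)},\qquad A_s=\Big(1-\frac s{2\kappa}\Big)\sigma^2+s-1 .
$$

We can write $A_s=(1-s/(2\kappa))(\sigma+ib)(\sigma-ib)$ with $b$ real. One of the last two factors has modulus at least $|\sigma|$, and the other at least $1/4$. Hence, $|A_s|\ge|\sigma|/8$.

If $|\sigma|^2\le8\kappa$, this gives $|s+\lambda|\ge|\sigma|/40\ge1/160$. Otherwise, $|A_s|\ge3|\sigma|^2/8$ and $|1-\sigma^2/(2\kappa)|\le5|\sigma|^2/(8\kappa)$, so $|s+\lambda|\ge3/5$. Furthermore, $s\le|A_s|+1+|\sigma|^2$, and therefore

$$
|s\,t_s(\lambda)|=\frac{s\,|\sigma^2-1|}{|A_s|}\le C|\sigma|^3 .
$$

Take $\varepsilon_0\le1/320$. By Lemma 2, the rational function $f(\sigma)=\mathcal L(\lambda(\sigma))-\mathcal L(0)$ satisfies $|f(\sigma)|\le C|\sigma|^6E$ on $\operatorname{Re}\sigma\ge1/4$. By Cauchy's estimates, $G(\sigma)=\sigma^{-6}f'(\sigma)$ is holomorphic and bounded by $CE$ on $\operatorname{Re}\sigma\ge1/2$.

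**Counting zeros.** We have $\lambda'(1)\in[2,4]$ and $|\lambda''(1)|\le C$, so (4) gives $|G(1)|+|G'(1)|\ge cE$. Since $|G''|\le CE$ on $[1,2]$, Taylor's formula yields a point $\sigma_0\in[1,2]$ with $|G(\sigma_0)|\ge cE$.

Suppose that $\mathcal L$ has $N$ critical points. They correspond to zeros $\sigma_1,\dots,\sigma_N\in(1,\sqrt{2\kappa})$ of $G$. The factors $(\sigma-\sigma_l)/(\sigma+\sigma_l-1)$ have modulus one on $\operatorname{Re}\sigma=1/2$. Dividing $G$ by these factors and applying the maximum principle, we find

$$
cE\le|G(\sigma_0)|\le CE\prod_{l=1}^N\frac{|\sigma_0-\sigma_l|}{\sigma_0+\sigma_l-1}\le CE\Big(1-\frac1{1+\sqrt{2\kappa}}\Big)^N .
$$

Thus, $N\le C\sqrt\kappa$, which proves Proposition 2.

### A.5 Proof of Proposition 3

Put $\gamma=3/2-\kappa$. For $s\in[1,\kappa]$, let $b=\bar\kappa/s-1$. Then $b\ge\gamma/3$ and $1-2b\ge\gamma$. In terms of $\tau$, we have $t_s=(1+b)\tau/(1+b\tau)$. For $\tau\in[0,1]$,

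$$
\frac{d^2}{d\tau^2}t_s^2=\frac{2(1+b)^2(1-2b\tau)}{(1+b\tau)^4}\ge c\gamma,\qquad
-\frac{d^2}{d\tau^2}t_s=\frac{2b(1+b)}{(1+b\tau)^3}\ge c\gamma .
$$

Consequently, $d^2\Phi/d\tau^2\ge c\gamma\sum_j(z_j^2+\nu_j)\ge c\gamma E$.

For complex $\tau$ within distance $1/2$ of $[0,1]$, we have $|s+\lambda|=s|1+b\tau|/|1-\tau|\ge1/2$ and $|s\,t_s|\le3$. Lemma 2 and Cauchy's estimates now give

$$
\frac{d^2\mathcal L}{d\tau^2}\ge(c\gamma-C\sqrt\varepsilon)E\qquad\text{on }[0,1].
$$

This is non-negative when $\varepsilon\le c_0\gamma^2$ and $c_0$ is small enough, which proves Proposition 3.

### A.6 Proof of Proposition 4 and Corollary 2

We use the variables $a=s/\kappa\in[1/\kappa,1]$ and $\omega=\kappa/(\kappa+\lambda)$. Then $\lambda\in(0,\infty)$ corresponds to $\omega\in(0,1)$, and

$$
t_s=\frac{1-\omega}{1-\omega+a\omega}.
$$

For finite non-negative measures $\alpha,\nu$ on $[1/\kappa,1]$, let $\Phi_{\alpha,\nu}=\int t_s^2\,d\alpha-2\int t_s\,d\nu$. This generalises (2), and it is holomorphic in $\omega$ near $[0,1]$. Its derivative in $\lambda$ has the sign of

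$$
F(\omega)=-\frac12\frac{d\Phi_{\alpha,\nu}}{d\omega}=(1-\omega)\int\frac{a\,d\alpha(a)}{(1-\omega+a\omega)^3}-\int\frac{b\,d\nu(b)}{(1-\omega+b\omega)^2}.
$$

Set $\psi(a,\omega)=(1-\omega+a\omega)^{-3}$. Differentiating in $b$ verifies that

$$
\int_0^ba\,\psi(a,\omega)\,da=\frac{b^2}{2(1-\omega)(1-\omega+b\omega)^2}.
$$

Hence, for $|\omega|<1$,

$$
F(\omega)=(1-\omega)\,\Lambda[\psi(\cdot,\omega)],\qquad
\Lambda[u]=\int a\,u(a)\,d\alpha(a)-\int\frac2b\int_0^ba\,u(a)\,da\,d\nu(b). \tag{5}
$$

**Part (i): passing to a limit.** Suppose that the claim fails. Then there is a sequence of data sets with condition number at most $\kappa$ and $\varepsilon\to0$, whose losses are non-constant and have at least $N$ critical points. For each data set, let $\alpha$ and $\nu$ put masses $z_j^2/E$ and $\nu_j/E$ at $s_j/\kappa$. Their combined mass lies in $[1,\kappa^2]$. Along a subsequence, they converge weakly to measures $\alpha,\nu$ that are not both zero.

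By Lemma 2, $(\mathcal L-\mathcal L(0))/E$ converges to $\Phi_{\alpha,\nu}$, uniformly for $\omega$ in a complex neighbourhood of $[0,1]$. If $\nu=0$, then $F$ has exactly one zero in $[0,1]$, and it is simple. This contradicts Hurwitz's theorem, as $N\ge2$. Thus, $\nu\ne0$ and $F(1)<0$.

By Hurwitz's theorem, $F$ has zeros $\omega_1,\dots,\omega_N\in[0,1)$, listed with multiplicity. By (5), $\Lambda$ annihilates the divided differences

$$
a\mapsto\psi(a,\cdot)[\omega_1,\dots,\omega_j],\qquad j=1,\dots,N. \tag{6}
$$

**Part (i): comparison with polynomials.** We claim that, for any $a_2,\dots,a_N\in[0,1]$, there is a continuous, positive and non-increasing function $H$ on $[0,1]$ such that

$$
\Lambda\Big[H(a)\prod_{i=2}^N(a-a_i)\Big]=0. \tag{7}
$$

Write $a_1=a$ and $\zeta_i=1-a_i$. We have $\psi(a_i,\omega)=\sum_{l\ge0}\binom{l+2}2(\zeta_i\omega)^l$. The Cauchy–Binet formula gives the expansion (see e.g. Khare and Tao, 2021)

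$$
\det\big[\psi(a_i,\omega_j)\big]_{i,j\le N}=\Delta(\zeta)\Delta(\omega)\sum_\pi c_\pi S_\pi(\zeta)S_\pi(\omega).
$$

Here, $\Delta$ is the Vandermonde determinant, $\pi$ runs over the partitions with at most $N$ parts, $S_\pi$ is the Schur polynomial, and $c_\pi=\prod_{i=1}^N\binom{\pi_i+N-i+2}{2}$.

Let $H(a)$ be the sum over $\pi$. Its terms are bounded by a polynomial in $|\pi|$ times $(\max_j\omega_j)^{|\pi|}$. The sum is therefore continuous on $\zeta\in[0,1]^N$, $\omega\in[0,1)^N$. Schur polynomials have non-negative coefficients and $S_\emptyset=1$, so $H$ is positive and non-increasing in $a$.

Taking divided differences across the columns gives

$$
\det\big[\psi(a_i,\cdot)[\omega_1,\dots,\omega_j]\big]_{i,j\le N}=\Delta(\zeta)H(a).
$$

This holds for distinct $\omega_j$, and by continuity for all of them. As a function of $a$, the left side is a linear combination of the functions (6). This proves (7) for distinct $a_2,\dots,a_N$, and the general case follows by continuity.

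**Part (i): the contradiction.** Write $N=2k+e$, and let

$$
\tilde P(a)=\frac{P_N(a)}{a-a_N^*},\qquad p(a)=(a-1/\kappa)(1-a)^e\tilde P(a)^2 .
$$

The polynomial $p$ has degree $N-1$, and all its zeros lie in $[0,1]$. It is non-positive on $[0,1/\kappa]$ and non-negative on $[1/\kappa,1]$. Since $P_N$ is orthogonal to $\tilde P$ and $\kappa<\kappa_N$,

$$
\int_0^1a\,p(a)\,da=(a_N^*-1/\kappa)\int_0^1a(1-a)^e\tilde P(a)^2\,da<0 .
$$

By (7), $\Lambda[Hp]=0$ for some positive, non-increasing $H$. We have $p(a)\big(H(a)-H(1/\kappa)\big)\le0$ on $[0,1]$. Thus, for every $b\in[1/\kappa,1]$,

$$
\int_0^baH(a)p(a)\,da\le\int_0^1aH(a)p(a)\,da\le H(1/\kappa)\int_0^1a\,p(a)\,da<0 .
$$

Moreover, $Hp\ge0$ on the support of $\alpha$. As $\nu\ne0$, the definition of $\Lambda$ in (5) gives $\Lambda[Hp]>0$, a contradiction. This proves (i).

**Part (ii): a zero of order $N$.** We use Gauss quadrature for $e=0$ and Gauss–Radau quadrature for $e=1$ (Gautschi, 2004). The rule has positive weights, and its nodes are the $k$ zeros of $P_N$, together with $1$ if $e=1$. It computes $\int_0^1a\,u(a)\,da$ exactly for all polynomials $u$ of degree below $N$. Since $\kappa>\kappa_N$, all nodes exceed $1/\kappa$.

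Let $a\,d\alpha(a)$ be the measure of this rule, and let $\nu$ have mass $1/2$ at $1$. Then $\Lambda$ is the quadrature error. It vanishes on polynomials of degree below $N$, while $\Lambda[(1-a)^eP_N^2]<0$. Hence,

$$
\Psi(\omega)=\Lambda[\psi(\cdot,\omega)]=\sum_{l\ge0}\binom{l+2}2\Lambda[(1-a)^l]\,\omega^l
$$

has a zero of order exactly $N$ at $0$.

**Part (ii): splitting the zero.** We vary the $k$ interior nodes and the $k+e$ weights, which are $N$ parameters in total. The Jacobian of the first $N$ moments with respect to these parameters is invertible. Indeed, a vector in its left kernel would give a polynomial of degree below $N$ with double zeros at the interior nodes, and a further zero at $1$ if $e=1$. Such a polynomial is zero.

We can therefore apply the implicit function theorem to the equations $\Psi[\omega_1,\dots,\omega_j]=0$, $j\le N$, at $\omega_1=\dots=\omega_N=0$. It gives nearby parameters for which $\Psi$ vanishes at any $N$ prescribed distinct, sufficiently small positive points. These zeros are simple, since by Hurwitz's theorem there are exactly $N$ zeros near $0$. The weights remain positive and the interior nodes remain in $(1/\kappa,1)$.

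We have obtained finitely supported $\alpha,\nu$ for which $d\Phi_{\alpha,\nu}/d\lambda$ changes sign at least $N$ times. It is negative at $\lambda=0$, because $F(1)<0$.

**Part (ii): the data.** List the atoms of $\alpha$, together with $1/\kappa$ and $1$, as distinct points $s_j/\kappa$. There are $k+2$ of them. Let $z_j^2$ and $\nu_j$ be the masses of $\alpha$ and $\nu$ at these points.

For an even integer $m$ and each $j$, take $m$ samples with feature vector $\sqrt{s_j/m}\,e_j$. Give half of them the response $z_j/\sqrt m+\sqrt{\nu_j}$, and the other half the response $z_j/\sqrt m-\sqrt{\nu_j}$. This data set has condition number $\kappa$ and $\varepsilon=\kappa/m$. Its function (2) is $\Phi_{\alpha,\nu}$, and $E$ does not depend on $m$.

By Lemma 2 and Cauchy's estimates, $\mathcal L'(\lambda)\to d\Phi_{\alpha,\nu}/d\lambda$ at every $\lambda\ge0$ as $m\to\infty$. The sign pattern therefore persists for all large $m$. This proves (ii).

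**Proof of Corollary 2.** Part (i) with $N=2k+1$ allows at most $2k$ critical points, and hence at most $k$ local minima. For $k\ge2$, part (ii) with $N=2k-1$ gives $k$ sign changes of $\mathcal L'$ from negative to positive, and hence $k$ local minima. For $k=1$, use the data above with a single feature and $0<\nu_1<z_1^2$.

Finally, the weight $a(1-a)$ vanishes to first order at $0$. The Mehler–Heine formula (Szegő, 1975, Section 8.1) then gives $4k^2a_{2k+1}^*\to j_{1,1}^2$. Both $\kappa_{2k-1}$ and $\kappa_{2k+1}$ are thus asymptotic to $4k^2/j_{1,1}^2$, which proves Corollary 2.
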